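# Augmented Lagrangians beyond weak second-order stationarity: a logarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Second-order methods for nonlinear programming usually certify curvature only on the critical subspace and only with one Lagrange multiplier. It has been suggested that nothing stronger can be achieved. This work considers the conditions $\mathrm{SOC}_k$, which require every critical direction that leaves at most $k$ active constraints to have nonnegative curvature for some multiplier. For smooth problems with bounded data on a convex lower-level set, an Augmented Lagrangian method is presented whose feasible limit points satisfy $\mathrm{SOC}_k$, with the error bound as the only constraint qualification. Given a feasible starting point and fixed smoothness and regularity constants, any fixed accuracy is reached with $2^{O(k+r)}N^{O(1)}$ operations. Here $N$ counts variables and constraints, and $r$ bounds the number of near dependences among nearly active gradients that involve nonlinear constraints. The cost is therefore polynomial when $k+r=O(\log N)$, however many active constraints have null multipliers. Under the Gap Exponential Time Hypothesis, polynomial cost is impossible if $k/\log N$ or $r/\log N$ tends to infinity.

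**Keywords** Augmented Lagrangian methods · Nonlinear programming · Second-order optimality conditions · Error bounds · Complexity

## 1 Introduction

A method for nonconvex optimization is judged by what can be said about its limit points and by the work needed to approach them. In nonlinear programming, the standard second-order guarantee is the weak second-order condition (WSOC): for one Lagrange multiplier, the Hessian of the Lagrangian is positive semidefinite along the directions tangent to all active constraints. Birgin, Haeser, and Ramos [9] established this guarantee for Augmented Lagrangian methods with constrained subproblems. They knew of no algorithm with a stronger one and, in view of an example of Gould and Toint [13], suggested that there might be none. The purpose of this paper is to determine how far beyond WSOC one can go at polynomial cost.

WSOC differs from the classical second-order necessary condition in two ways. First, it ignores critical directions that leave a constraint with a null multiplier. Second, it uses the same multiplier for every direction, so it may fail at a minimizer even under the Mangasarian–Fromovitz constraint qualification (MFCQ). Some concession is unavoidable. For quadratic programs the classical condition amounts to local optimality, which is NP-hard both to check [23] and to achieve [1].

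We attach a parameter to each difference. The condition $\mathrm{SOC}_k$ tests the critical directions that leave at most $k$ active constraints, and it lets the multiplier depend on the direction. The parameter $r$, defined in Assumption A3, limits the dimension of the set of Lagrangian Hessians at a stationary point. It vanishes for affine constraints and under a uniform version of the linear independence constraint qualification (LICQ). It never exceeds the number of nonlinear constraints.

Under the smoothness and boundedness Assumption A1, which includes convexity of the lower-level set, we prove the following.

1. The method of [9] can be implemented so that every feasible limit point at which the error bound condition holds satisfies $\mathrm{SOC}_k$ (Theorem 4.1).
2. With a uniform error bound and a feasible starting point, a sufficiently small accuracy $\varepsilon$ is reached with $2^{(k+r+1)\varepsilon^{-O(1)}}N^{O(1)}$ operations. If $r=0$, then $\varepsilon^{-O(k+1)}N^{O(1)}$ operations suffice (Theorem 4.2).
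3. Under the Gap Exponential Time Hypothesis, the exponential dependence on each of $k$ and $r$ is necessary, already at a fixed accuracy (Theorem 5.1).

Recent convergence results for Augmented Lagrangians weaken the constraint qualification, but their conclusion is still WSOC [4]. The sequential condition of [19] tests a larger subspace, which reduces to the usual one when all multiplier estimates of the active constraints are positive. The complexity classification in [18] also concerns the weak condition.

Stronger conditions have been obtained by counting evaluations and not the work spent on nonconvex subproblems [10] and, for linear constraints, with work exponential in the number of constraints [6,24]. The closest result is that of Avdiukhin and Yaroslavtsev [6], who escape from saddle points in polynomial time when the *total* number of linear inequalities is logarithmic. Here the constraints may be nonlinear, linearly dependent, and arbitrarily many.

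The main difficulty is to search the level-$k$ directions with respect to several quadratic forms at once. Enumerating the constraints to be left and applying algorithms for quadratic systems [7,14] costs $N^{O(k+r+1)}$, which is polynomial only for bounded $k+r$. Theorem 3.1 removes $N$ from the base of this power. Its proof uses greedy averaging [17], an energy increment argument in the style of [12], and a search that grows a support through matrix–vector products. Growing supports in this way has been used for bicriteria sparse principal component analysis [16].

The rest of the paper proceeds as follows. Section 2 introduces the framework and the stationarity concepts. Section 3 develops the search for directions. Section 4 proves convergence and complexity. Lower bounds are given in Sect. 5 and conclusions in Sect. 6.

**Notation** The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms it induces on linear and bilinear maps. The projection onto a closed convex set $S$ is $\Pi_S$. We write $x_\pm=\max\{0,\pm x\}$ and $\mathbf 1=(1,\dots,1)^T$, and $\mathcal I$ is the identity matrix. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. A number is *dyadic* if it is a power of $1/2$. An *operation* is an arithmetic operation, comparison, or square root on real numbers. An *evaluation* is a computation of the problem functions and their first two derivatives at a point, or a projection onto the lower-level set. All algorithms are deterministic.

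## 2 Framework and stationarity concepts

Consider the problem

$$\text{Minimize } f(x)\ \text{ subject to } h(x)=0,\ g(x)\le 0,$$

where $x\in\mathbb R^n$ and $c=(h,g)$ takes values in $\mathbb R^m\times\mathbb R^p$. Let $\Omega$ be the feasible set, $N=n+m+p$, and $Y=\mathbb R^m\times\mathbb R^p_+$. Define

$$\ell(x,y)=f(x)+y^Tc(x),\qquad \operatorname{viol}(x)=\|\Pi_Yc(x)\|=\|(h(x),g(x)_+)\|.$$

Some constraints, possibly none, are kept in the subproblems and define the lower-level set $\Omega_L$. We denote by $Y_U$ the cone of those $y\in Y$ that vanish on the lower-level constraints. The following is assumed throughout.

**Assumption A1** The set $\Omega_L$ is nonempty and convex. There is $L\ge1$ such that, on $X=\{x\mid\operatorname{dist}(x,\Omega_L)\le1\}$, the functions $|f|$ and $\operatorname{viol}$ and the norms of the first and second derivatives of $f$ and $c$ are at most $L$, and the second derivatives are $L$-Lipschitz.

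This holds for some $L$ whenever $\Omega_L$ is a compact convex set and the data are $C^3$.

The *error bound condition* holds at $x^*\in\Omega$ if, for some $\kappa$, one has $\operatorname{dist}(x,\Omega)\le\kappa\operatorname{viol}(x)$ near $x^*$. It follows from MFCQ, and also from the relaxed constant rank constraint qualification (RCRCQ) [21].

The complexity bounds need two uniform assumptions, with a constant $\kappa\ge1$. Let $I(x,\tau)$ index the equalities together with the inequalities such that $g_i(x)\ge-\tau$. Let $P$ be the projection that sets to zero the components corresponding to affine constraints.

**Assumption A2** $\operatorname{dist}(x,\Omega)\le\kappa\operatorname{viol}(x)$ for all $x\in X$.

**Assumption A3** If $x\in\Omega_L$, $\operatorname{viol}(x)\le1/\kappa$, and $I=I(x,1/\kappa)$, then $\|Py\|\le\kappa\|\nabla c_I(x)y\|$ for all $y$ in some subspace of $\mathbb R^I$ of codimension at most $r$.

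Assumption A3 holds with $r=0$ if the matrices $\nabla c_I(x)$ have full column rank and singular values at least $1/\kappa$. It always holds with $r$ equal to the number of non-affine constraints.

**Definition 2.1** ($\mathrm{SOC}_k$) For $x^*\in\Omega$, let $C_k(x^*)$ be the set of directions $d$ such that

$$\nabla f(x^*)^Td=0,\qquad\nabla h(x^*)^Td=0,\qquad\nabla g_i(x^*)^Td\le0\ \text{ whenever } g_i(x^*)=0,$$

with at most $k$ of the inequalities being strict. We say that $x^*$ satisfies $\mathrm{SOC}_k$ if, for every $d\in C_k(x^*)$, there is a Lagrange multiplier $y$ with $d^T\nabla^2\ell(x^*,y)d\ge0$.

Taking $d=0$ gives the Karush–Kuhn–Tucker (KKT) conditions. The condition $\mathrm{SOC}_p$ is the classical one, and it is necessary for local optimality under the error bound condition [15]. When the multiplier is unique, $\mathrm{SOC}_0$ is WSOC.

The hierarchy is strict. For the function $(k+\frac12)\|x\|^2-(\mathbf 1^Tx)^2$ on $\mathbb R^{k+1}_+$, the origin satisfies $\mathrm{SOC}_k$ but not $\mathrm{SOC}_{k+1}$.

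Under LICQ, the critical cone at a KKT point is linearly isomorphic to some $\mathbb R^a\times\mathbb R^b_+$. In that case, the sets $C_k$ are the only nontrivial closed sets of test directions that do not depend on a choice of coordinates for the cone.

**Proposition 2.1** *Let $D\subseteq\mathbb R^a\times\mathbb R^b_+$ be closed, contain a nonzero vector, and be invariant under the linear automorphisms of the cone. Then, for some $k$, $D$ consists of all points $(w,z)$ of the cone with $z$ being $k$-sparse.*

*Proof* Let $k$ be the largest number of nonzero entries of $z$ over $(w,z)\in D$. Suppose that $k\ge1$. The maps $(w,z)\mapsto(w+Bz,Tz)$, where $T$ is a permutation matrix times a positive diagonal matrix, act transitively on the points with exactly $k$ nonzero entries in $z$. Taking the closure gives the claim. If $k=0$, use the invertible linear maps of $w$. □

A multiplier estimate may tend to zero much more slowly than the tolerance. A direction can then be critical in the limit without ever looking critical at the current tolerance. For this reason, our stopping criterion examines a range of scales.

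For given $x$ and $\tau$, write $I=I(x,\tau)$, $\hat c=(f,c_I)$, and $A=\nabla\hat c(x)$. Let $Z$ be the set of nonnegative vectors indexed like $\hat c$ that vanish on the components of $f$ and $h$.

**Definition 2.2** A direction $d$ is *$(\tau,k)$-critical* at $x$ if $\|d\|\le1$ and $\|A^Td+z\|\le\tau^6$ for some $k$-sparse $z\in Z$. Given $\Lambda>0$, the point $x$ *passes the test at scale $\tau$* if, for each such $d$, there is $y\in Y$ supported in $I$ with

$$\|y\|\le\Lambda,\qquad\|\nabla\ell(x,y)\|\le\tau,\qquad d^T\nabla^2\ell(x,y)d\ge-\tau.\tag{1}$$

We call $x\in\Omega_L$ *$\delta$-stationary* for a function $F$ if $\nabla F(x)^T(u-x)\ge-\delta\|u-x\|$ for all $u\in\Omega_L$.

**Definition 2.3** ($\varepsilon$-$\mathrm{SOC}_k$) Given $\Lambda$ and $\tau_0$, a point $x\in\Omega_L$ is an $\varepsilon$-$\mathrm{SOC}_k$ point if:

- (i) $\operatorname{viol}(x)\le\varepsilon$, and $x$ is $\varepsilon$-stationary for $\ell(\cdot,y)$ for some $y\in Y_U$ with $y^Tc(x)\ge-\varepsilon$;
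- (ii) $x$ passes the test at every dyadic scale in $[\varepsilon,\tau_0]$.

**Proposition 2.2** *Let $x^j\to x^*\in\Omega$ and fix $\Lambda$. Suppose that, for every small dyadic $\tau$, the point $x^j$ passes the test at scale $\tau$ for all large $j$. Then $x^*$ satisfies $\mathrm{SOC}_k$.*

*Proof* Let $d\in C_k(x^*)$ with $\|d\|\le1$. Take a small dyadic $\tau$, less than the slack of every inactive constraint at $x^*$. For large $j$, $I(x^j,\tau)$ is the active set at $x^*$, and $z=-\nabla\hat c(x^*)^Td$ shows that $d$ is $(\tau,k)$-critical at $x^j$. The multipliers in (1) are bounded by $\Lambda$. Taking limits along subsequences, first in $j$ and then as $\tau\to0$, gives the required multiplier. □

For $\bar y\in Y_U$ with $\|\bar y\|\le L$ and $\rho\ge1$, let $y(x)=\Pi_{Y_U}(\bar y+\rho c(x))$. Up to a constant, the Powell–Hestenes–Rockafellar Augmented Lagrangian is

$$\mathcal L(x)=f(x)+\frac{\|y(x)\|^2-\|\bar y\|^2}{2\rho}.\tag{2}$$

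Its gradient is $\nabla\ell(x,y)$ with $y=y(x)$. The vector $\bar y+\rho c(x)-y$ lies in the polar cone of $Y_U$ and is orthogonal to $y$. Hence, for $x\in\Omega_L$,

$$y^Tc(x)=\frac{y^T(y-\bar y)}{\rho},\qquad\operatorname{viol}(x)\le\frac{\|y-\bar y\|}{\rho},\qquad\mathcal L(x)=\ell(x,y)-\frac{\|y-\bar y\|^2}{2\rho}.\tag{3}$$

In particular, $\mathcal L\le f$ on $\Omega$.

**Algorithm 2.1. Safeguarded framework [3,9]**

Let $x^0\in\Omega_L$, $\rho_1\ge1$, $\theta_1\in[0,1)$, $\theta_2>1$, and positive tolerances $\varepsilon_j\to0$ be given. For $j=1,2,\dots$, execute the following steps.

**Step 1** Choose $\bar y^j\in Y_U$ with $\|\bar y^j\|\le L$, typically by projecting the previous multiplier estimate. Let $\mathcal L_j$ be the function (2) for $\bar y^j$ and $\rho_j$. Compute an approximate minimizer $x^j$ of $\mathcal L_j$ on $\Omega_L$.

**Step 2** Set $y^j=y(x^j)$ and $V^j=(y^j-\bar y^j)/\rho_j$.

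**Step 3** If $j=1$ or $\|V^j\|_\infty\le\theta_1\|V^{j-1}\|_\infty$, choose $\rho_{j+1}\ge\rho_j$. Otherwise choose $\rho_{j+1}\ge\theta_2\rho_j$.

Step 1 will be specified in Sect. 4. Boundedness of multiplier estimates under an error bound is known [5]. We need the following quantitative form.

**Lemma 2.1** *Let $\kappa\ge1$, let $u$ be $\delta$-stationary for $\mathcal L$, and suppose that $\operatorname{dist}(u,\Omega)\le\min\{\kappa\operatorname{viol}(u),1/(2\kappa L)\}$. Then $\|y(u)\|\le4\kappa(L+\delta)$.*

*Proof* Write $y=y(u)$. We may assume that $\|y\|>3L\ge3\|\bar y\|$. Then $y^T(y-\bar y)\ge\frac12\|y\|\|y-\bar y\|>0$. By (3), $u\notin\Omega$ and $y^Tc(u)\ge\frac12\|y\|\operatorname{viol}(u)$.

Let $\bar u$ be a nearest point of $\Omega$ and let $\Delta=\|u-\bar u\|>0$. Stationarity gives $(\nabla c(u)y)^T(\bar u-u)\ge-(L+\delta)\Delta$. Therefore

$$0\ge y^Tc(\bar u)\ge y^Tc(u)-(L+\delta)\Delta-\tfrac L2\|y\|\Delta^2\ge\Big(\frac{\|y\|}{4\kappa}-L-\delta\Big)\Delta.\qquad\square$$

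## 3 Searching for critical directions

In this section, the coordinates of $\mathbb R^\nu$ are divided into a free set $F$ and a sign-constrained set $G$. We define

$$K=\{v\mid v_G\ge0\},\qquad K_k=\{v\in K\mid v_G\text{ is $k$-sparse}\}.$$

We begin with one quadratic form and no free coordinates. The idea is to build a sparse vector one entry at a time. A particular order of the entries may receive very little weight, but the total weight of all orders is only singly exponentially small in $k$.

**Lemma 3.1** *Let $M$ be symmetric with $\|M\|\le1$, let $k\ge1$, and let $\gamma\in(0,1/2]$. Suppose that $z^TMz\le-\gamma\|z\|^2$ for some nonzero $k$-sparse $z\ge0$. Then a $k$-sparse $z\ge0$ with $z^TMz<0$ can be found with $\gamma^{-O(k)}\nu^{O(1)}$ operations.*

*Proof* Let $\eta=\gamma/8$. Let $\Gamma$ consist of the numbers $1,(1+\eta)^{-1},(1+\eta)^{-2},\dots$, down to the first one that is at most $\eta/k$. A *state* is a vector with entries in $\Gamma\cup\{0\}$ and largest entry $1$.

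For a state $z$, put $a=\|z\|^2$ and $u=(-Mz)_+$, so that $\|u\|^2\le a$. If $z_i=0$, $t\in\Gamma$, and $t\ge\eta u_i$, give the transition from $z$ to $z+te_i$ the weight

$$\pi(z,z+te_i)=\frac{\eta^2u_i^3}{2at}.$$

All other transitions have weight zero. The sum of $u_i/t$ over the admissible $t$ is at most $2/\eta^2$. Thus the weights leaving any state add up to at most one.

Set $\omega=(\eta^5\exp(-20)/2)^k$ and $\theta=2^{-k}\omega$. The procedure starts with the states $e_1,\dots,e_\nu$, each of mass one. Then, $k-1$ times, it propagates the masses along the transitions, adds the masses arriving at the same state, and discards the states of mass less than $\theta$. It returns any retained state, from any stage, with $z^TMz<0$. At most $\nu/\theta$ states are retained at each stage, which gives the operation count.

To prove that the procedure succeeds, minimize the Rayleigh quotient of $M$ over the nonzero nonnegative vectors supported in the support of the given $z$. Let $z^*$ be a minimizer, scaled so that its largest entry is $z^*_{i_0}=1$, and let $S$ be its support. Then $(Mz^*)_i=-\gamma^*z^*_i$ for $i\in S$, where $\gamma^*\ge\gamma$.

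Round the positive entries of $z^*$ up to $\Gamma$, obtaining $\bar z$. We have $0\le\bar z_i-z^*_i\le\eta\bar z_i+\eta/k$. For $i_0\in R\subseteq S$, let $\bar z_R$ be the state that agrees with $\bar z$ on $R$ and vanishes elsewhere. With $a$ and $u$ corresponding to this state, $a\ge1$ and $\|\bar z_R-z^*_R\|\le2\eta\sqrt a$.

Call $R$ *open* if $\bar z_R^TM\bar z_R\ge0$. For an open $R$,

$$\sum_{i\in S\setminus R}\bar z_iu_i\ \ge\ -\bar z_R^TMz^*+\bar z_R^TMz^*_R\ \ge\ \gamma(1-2\eta)a-2\eta a\ \ge\ 2\eta a.$$

The indices with $\bar z_i<\eta u_i$ contribute at most $\eta a$. Thus the set $B=\{i\in S\setminus R\mid\bar z_i\ge\eta u_i\}$ satisfies $\sum_{i\in B}\bar z_iu_i\ge\eta a$. In particular, $S$ is not open.

Order $S$ by nondecreasing $\bar z_i$. Let $T_i$ be the sum of $\bar z_l^2$ over the indices $l$ up to and including $i$, and put $b_i(R)=(1+T_i/a)^4$. Then

$$\sum_{i\in S}\bar z_i^2\,b_i(R)^{-1/2}\le\int_0^\infty(1+T/a)^{-2}\,dT=a.$$

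By Hölder's inequality,

$$(\eta a)^3\le\Big(\sum_{i\in B}\frac{u_i^3\,b_i(R)}{\bar z_i}\Big)\Big(\sum_{i\in B}\bar z_i^2\,b_i(R)^{-1/2}\Big)^2.$$

Consequently,

$$\sum_{i\in S\setminus R}\pi(\bar z_R,\bar z_{R\cup\{i\}})\,b_i(R)\ge\eta^5/2\qquad\text{for every open }R.\tag{4}$$

A *path* starts at $\{i_0\}$, adds one index of $S$ at a time, and ends at its first set that is not open. Its weight is the product of its transition weights. By (4) and downward induction on $|R|$, the sum over all paths of the product of the factors $\pi\,b_i(R)$ is at least $(\eta^5/2)^k$.

We next bound the product of the factors $b_i(R)$ along a path. For $l\ge0$, let class $l$ consist of the $k_l$ indices with $2^{-l-1}<\bar z_i^2\le2^{-l}$. Let $\sigma_l=\sum_{l'\ge l}2^{l-l'}k_{l'}$. Then $\sum_l\sigma_l\le2k$, and $T_i\le2^{-l}\sigma_l$ for $i$ in class $l$. When the path adds its $q$th index of class $l$, we have $a\ge1+(q-1)2^{-l-1}\ge q2^{-l-1}$. Hence the product of the numbers $1+T_i/a$ along the path is at most

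$$\prod_l\prod_{q=1}^{k_l}\Big(1+\frac{2\sigma_l}{q}\Big)\le\prod_l\frac{(k_l+2\sigma_l)^{k_l}}{k_l!}\le\prod_l\exp(k_l+2\sigma_l)\le\exp(5k).$$

The product of the $b_i(R)$ is thus at most $\exp(20k)$. It follows that the total weight of all paths is at least $\omega$.

Suppose that the procedure fails. Then every path has a first state that is not retained. The paths for which this state is a given $\bar z_R$ have total weight less than $\theta$: their initial parts all contribute to the mass of $\bar z_R$, and their continuations have total weight at most one. There are at most $2^k$ sets $R$, so the total weight is less than $2^k\theta=\omega$. This is a contradiction. □

**Lemma 3.2** *Let $M$ be symmetric with $\|M\|\le1$ and let $\gamma\in(0,1/2]$. With $\gamma^{-O(k+1)}\nu^{O(1)}$ operations, one can find a point of $\{v\in K_k\mid\|v\|\le1\}$ at which $v^TMv$ is within $3\gamma$ of its minimum $m^*$ on this set.*

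*Proof* For each multiple $\alpha\in[0,1]$ of $\gamma$, we look for $v\in K_k$ with $v^T(M+\alpha\mathcal I)v<0$. We return the best among the normalized vectors found and the zero vector. We may assume that $m^*<-3\gamma$, and it suffices to succeed for the $\alpha$ with $m^*+\alpha\in(-3\gamma,-2\gamma]$.

Let $W=M+(\alpha+\gamma)\mathcal I$. If $W_{FF}-\frac\gamma2\mathcal I$ is not positive definite, symmetric elimination gives a suitable $v$ supported in $F$.

Otherwise, the Schur complement $M'=W_{GG}-W_{GF}W_{FF}^{-1}W_{FG}$ has norm at most $4/\gamma$, and $z^TM'z$ is the minimum of $v^TWv$ subject to $v_G=z$. A unit vector $v^*\in K_k$ attaining $m^*$ satisfies $(v^*)^TWv^*\le-\gamma$. Hence $z^*=v^*_G$ is nonzero and $(z^*)^TM'z^*\le-\gamma\|z^*\|^2$. Apply Lemma 3.1 to $\gamma M'/4$ with parameter $\gamma^2/4$, and complete the result with the minimizing free part. This gives $v\in K_k$ with $v^TWv<0$, as required. □

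We now consider several quadratic forms. Their joint range need not be convex, so minimizing linear combinations of them is not enough. The proof below separates a target vector into a low-dimensional part, which is enumerated, and a remainder, whose value is reproduced by a sum of vectors that hardly interact. For a symmetric bilinear map $Q$, we write $Q(v)=Q(v,v)$.

**Theorem 3.1** *Let $Q:\mathbb R^\nu\times\mathbb R^\nu\to\mathbb R^s$, $s\ge1$, be symmetric and bilinear with $\|Q(u,v)\|\le\|u\|\|v\|$, and let $\zeta\in(0,1/2]$. With $2^{(k+s)\zeta^{-O(1)}}\nu^{O(1)}$ operations, one can build a list of $2^{(k+s)\zeta^{-O(1)}}$ vectors of $K$ with the following property. For every $v^*\in K_k$ with $\|v^*\|\le1$, some listed $v$ satisfies $\|Q(v)-Q(v^*)\|\le\zeta$.*

*Proof* Let $J=\lceil100/\zeta^2\rceil$ and $\delta=J^{-2}$. We explore a tree of depth $16J^4$. Each node is a subspace $E=E_F\times\mathbb R^T$, where $E_F\subseteq\mathbb R^F$ and $T\subseteq G$. The root is $\{0\}$.

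At a node $E$, consider every $w_0$ in a $\delta$-net of $\{v\in K\cap E\mid\|v\|\le1\}$ and every $q$ in a $\delta$-net of the unit ball of $\mathbb R^s$. Set $\Delta_0=0$. For $j=1,\dots,J$, use Lemma 3.2, after scaling, to find a point $w_j$ that minimizes

$$\varphi_j(u)=\Delta_{j-1}^TQ(u)+J^2\sum_{i=0}^{j-1}\|Q(w_i,u)\|^2$$

on $\{u\in K_k\mid\|u\|\le1\}$ within $\delta$. Then set $\Delta_j=\Delta_{j-1}+Q(w_j)-q$. Since $\|\Delta_{j-1}\|\le2J$, the quadratic form $\varphi_j$ has norm at most $2J+J^3$. Add to the list the vector

$$v=w_0+J^{-1/2}\sum_{j=1}^Jw_j\in K.$$

For each such run, each $i\in\{0,\dots,J\}$, and each $y$ in a $\frac12$-net of the unit ball of $\mathbb R^s$, define $b$ by $b^Tu=y^TQ(w_i,u)$. Note that $\|b\|\le1$. Create a child $E'$ by adding $b_F$ to $E_F$ and adding to $T$ all $l\in G$ with $16kb_l^2>\delta^2$.

The dimension grows by at most $1+16kJ^4$ per generation. In dimension $t$, the required $\delta$-nets have $(O(1)/\delta)^t$ points: take the lattice of mesh $\delta/\sqrt t$ in adapted orthonormal coordinates, and round toward zero. The stated bounds on the list and on the work follow.

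Now fix $v^*$. At a node $E$, write $a=\Pi_Ev^*$ and $w=v^*-a$. Both vectors belong to $K_k$ and have norm at most one. Consider a run with $\|w_0-a\|\le\delta$ and $\|q-Q(w)\|\le\delta$. There are two cases.

Suppose first that $\|Q(w_i,w)\|\le\delta$ for all $i=0,\dots,J$. Then

$$\varphi_j(w_j)\le\varphi_j(w)+\delta\le\Delta_{j-1}^Tq+2J\delta+J^3\delta^2+\delta\le\Delta_{j-1}^Tq+1.$$

Expanding $\|\Delta_j\|^2$, using $\|Q(w_j)-q\|\le2$, and summing over $j$, we obtain

$$\|\Delta_J\|^2+2J^2\sum_{0\le i<j\le J}\|Q(w_i,w_j)\|^2\le6J.\tag{5}$$

Moreover,

$$Q(v)=Q(w_0)+q+\frac{\Delta_J}{J}+2\sum_{0\le i<j\le J}\alpha_{ij}Q(w_i,w_j),$$

where $\alpha_{0j}=J^{-1/2}$ and $\alpha_{ij}=J^{-1}$ for $i\ge1$. Thus $\sum\alpha_{ij}^2\le3/2$. By (5) and the Cauchy–Schwarz inequality, the last two terms have total norm at most $(\sqrt6+\sqrt{18})/\sqrt J$. On the other hand, $Q(v^*)=Q(a)+2Q(a,w)+Q(w)$ is within $7\delta$ of $Q(w_0)+q$. Hence $\|Q(v)-Q(v^*)\|\le10/\sqrt J\le\zeta$.

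Suppose instead that $\|Q(w_i,w)\|>\delta$ for some $i$. Then one of the vectors $b$ satisfies $b^Tw>\delta/2$. For the corresponding child $E'$, the vector $b-\Pi_{E'}b$ consists of entries $b_l$ with $l\in G$ and $16kb_l^2\le\delta^2$. Since $w_G$ is $k$-sparse, $|(b-\Pi_{E'}b)^Tw|\le\delta/4$. Thus $\|\Pi_{E'}w\|>\delta/4$, and passing from $E$ to $E'$ decreases $\|w\|^2$ by more than $\delta^2/16$.

The second case can occur fewer than $16/\delta^2=16J^4$ times in succession. Hence the first case occurs at some node of the tree. □

## 4 An Augmented Lagrangian with convergence to $\mathrm{SOC}_k$ points

From now on, $C$ denotes constants that depend only on $L$ and $\kappa$ and may change between occurrences. We take $\Lambda=\kappa L$. The threshold $\tau_0\le\min\{1/(6L^2),1/\kappa\}$ depends only on $L$ and $\kappa$, and is taken small enough for the estimates below.

Fix $x\in\Omega_L$ and a dyadic $\tau\le1/(6L^2)$, and use the notation of Definition 2.2. For $y$ supported in $I$, let $\hat y=(1,y_I)$. Let $\hat c''[d]$ be the vector with components $d^T\nabla^2\hat c_i(x)d$, and let $P$ retain the component of $f$. Then

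$$A\hat y=\nabla\ell(x,y),\qquad(P\hat y)^T\hat c''[d]=d^T\nabla^2\ell(x,y)d.$$

We first identify the combinations of Hessians that matter. Set

$$D=\mathcal I+\tau^{-6}A^TA,\qquad B=PD^{-1}P.$$

By symmetric elimination, write $B-\tau^4\mathcal I$ as a difference of two positive semidefinite matrices, the first having rank equal to the number of eigenvalues of $B$ above $\tau^4$. Let $U$ be the range of the first. A unit vector $e\perp U$ satisfies $e^TBe\le\tau^4$, and $|e^TP\hat y|^2\le(e^TBe)(\hat y^TD\hat y)$. Therefore

$$\operatorname{dist}(P\hat y,U)\le\tau^2\|\hat y\|+\tau^{-1}\|\nabla\ell(x,y)\|.\tag{6}$$

Suppose that A3 holds, $\operatorname{viol}(x)\le1/\kappa$, and $\tau\le1/\kappa$. Then

$$\dim U\le r+1.\tag{7}$$

Indeed, A3 gives $\|Pv\|^2\le\kappa^2\tau^6v^TDv\le\tau^4v^TDv$ on a subspace of codimension at most $r+1$, and $B$ has the same nonzero eigenvalues as $D^{-1/2}PD^{-1/2}$.

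**Lemma 4.1** *One can build a list $\mathcal D(x,\tau)$ of vectors of norm at most $4L$ such that, for every $(\tau,k)$-critical $d^*$, there are $d\in\mathcal D(x,\tau)$ and $z\in Z$ with*

$$\|A^Td+z\|\le C\tau^5,\qquad\|\Pi_U(\hat c''[d]-\hat c''[d^*])\|\le C\tau^2.\tag{8}$$

*The list has $2^{(k+\dim U+1)\tau^{-O(1)}}$ elements and is built with $2^{(k+\dim U+1)\tau^{-O(1)}}N^{O(1)}$ operations. If $\dim U\le1$, then $O(\tau^{-2})$ elements and $\tau^{-O(k+1)}N^{O(1)}$ operations suffice.*

*Proof* We work in the cone $K=\mathbb R^n\times Z$. The pair $v^*=(d^*,z^*)$ of Definition 2.2 belongs to $K_k$, and $\|v^*\|\le4L\le1/\tau$. The quadratic map

$$Q(d,z)=\tau\big(\|d\|^2,\ \|A^Td+z\|^2,\ \Pi_U\hat c''[d]\big)$$

comes from a bilinear map of norm at most $6L^2\tau\le1$. Apply Theorem 3.1 with $\zeta=\tau^{13}$ and divide the listed vectors by $\tau$. Keep their $d$-parts of norm at most $4L$. The vector that corresponds to $\tau v^*$ reproduces the three blocks of $Q(v^*)/\tau$ within $\tau^{10}$. Its $d$-part is therefore kept, and (8) holds.

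If $\dim U\le1$, identify $\Pi_U\hat c''[d]$ with a scalar form $\psi(d)$, which is zero if $U=\{0\}$. By Lemma 3.2, find $(d^\pm,z^\pm)$ that minimizes $\mp\psi(d)+\tau^{-10}\|A^Td+z\|^2$ within $\tau^2$ on $\{v\in K_k\mid\|v\|\le4L\}$. List the vectors $\alpha d^\pm$ for all multiples $\alpha\in[0,1]$ of $\tau^2$.

By symmetry, assume that $\psi(d^*)\ge0$. Comparison with $v^*$ gives

$$\psi(d^+)-\tau^{-10}\|A^Td^++z^+\|^2\ge\psi(d^*)-2\tau^2.$$

Thus $\|A^Td^++z^+\|\le C\tau^5$ and $\psi(d^+)\ge\psi(d^*)-2\tau^2$. One of the values $\alpha^2\psi(d^+)$ is then within $C\tau^2$ of $\psi(d^*)$, and $\alpha(d^+,z^+)$ satisfies (8). □

A straight step along a listed direction may increase the penalty term considerably. We therefore use the direction only to move the center of a proximal term. The *probe* associated with $x$, $\tau$, and $d\in\mathcal D(x,\tau)$ is the subproblem

$$\text{Minimize }\ \Phi(u)=\mathcal L(u)+\frac1{2\tau}\|u-x-\tau^3d\|^2\ \text{ subject to } u\in\Omega_L.$$

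Its *result* is any $\tau^8$-stationary point $u$ for $\Phi$ with $\Phi(u)\le\Phi(x)$. The probe is *successful* if $\mathcal L(u)\le\mathcal L(x)-\tau^8$.

**Algorithm 4.1. Step 1 of Algorithm 2.1**

Let $\tau_{\max}\in(0,1/(6L^2)]$ be fixed. Start with $x=x^{j-1}$ and $\mathcal L=\mathcal L_j$.

**Step 1a** Replace $x$ by an $\varepsilon_j$-stationary point for $\mathcal L$, without increasing $\mathcal L$.

**Step 1b** Run the probes for all dyadic $\tau\in[\varepsilon_j,\tau_{\max}]$ and all $d\in\mathcal D(x,\tau)$. If one is successful, replace $x$ by its result and go to Step 1a.

**Step 1c** Return $x^j=x$.

Only a first-order solver is needed for these subproblems. If $\nabla F$ is $\beta$-Lipschitz on $\Omega_L$, a projected gradient step $u\mapsto u^+$ with stepsize $1/\beta$ decreases $F$ by at least $\frac\beta2\|u^+-u\|^2$, and $u^+$ is $2\beta\|u^+-u\|$-stationary. Thus a $\delta$-stationary point is found from $x$ in

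$$O\big(1+\beta\,(F(x)-\inf\nolimits_{\Omega_L}F)/\delta^2\big)\tag{9}$$

steps. By A1, one may take $\beta=O(\rho L^2)$ for $\mathcal L$ and $\beta=O(\rho L^2+1/\tau)$ for $\Phi$. Since $\mathcal L$ is bounded below on $\Omega_L$ and each success decreases it by at least $\varepsilon_j^8$, Algorithm 4.1 terminates.

**Lemma 4.2** *Let $\tau\le\tau_0$ be dyadic and let $x\in\Omega_L$ satisfy*

$$\operatorname{viol}(x)\le\tau^8,\qquad|\mathcal L(x)-f(x)|\le\tau^8.\tag{10}$$

*Suppose that $\operatorname{dist}(u,\Omega)\le\kappa\operatorname{viol}(u)$ whenever $\|u-x\|\le1/\kappa$. If $x$ fails the test at scale $\tau$, then some probe at scale $\tau$ is successful.*

*Proof* We first show that there is a feasible point with a lower objective value near one of the proximal centers. Then we show that the probe does almost as well as that point.

Let $d^*$ be a direction for which the test fails, and let $d$ and $z$ satisfy (8). Let $\mathcal Y$ be the compact convex set of all $y\in Y$ supported in $I$ with $\|y\|\le\Lambda$. For every $y\in\mathcal Y$,

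$$(d^*)^T\nabla^2\ell(x,y)d^*\le-\tau+C\tau^{-1}\|\nabla\ell(x,y)\|.$$

If $\|\nabla\ell(x,y)\|\le\tau$, this holds because the test fails. Otherwise it holds because the left-hand side is at most $L(1+\Lambda)$. By (6) and (8), replacing $d^*$ by $d$ changes the left-hand side by at most $C\tau^2+C\tau^{-1}\|\nabla\ell(x,y)\|$. Thus, with $R=C/\tau$,

$$\max_{y\in\mathcal Y}\ \min_{\|w\|\le R}\ \big\{d^T\nabla^2\ell(x,y)d+\nabla\ell(x,y)^Tw\big\}\le-\tau/2.$$

The expression in braces is affine in each of $y$ and $w$. By the minimax theorem, a single $w$ with $\|w\|\le R$ makes it at most $-\tau/2$ for all $y\in\mathcal Y$.

Put $t=\tau^3$, $\hat x=x+td$, and $x'=\hat x+\frac12t^2w$. For $y\in\mathcal Y$, we have $\ell(x,y)\le f(x)+\Lambda\tau^8$ and

$$\nabla\ell(x,y)^Td=\hat y^T(A^Td+z)-\hat y^Tz\le C\tau^5.$$

Since $t^3R\le C\tau^8$, Taylor's formula gives

$$\ell(x',y)\le f(x)-\tau^7/4+C\tau^8\le f(x)-\tau^7/8.$$

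The constraints outside $I$ hold at $x'$, because their slacks at $x$ exceed $\tau$ and $\|x'-x\|\le C\tau^3$. Maximizing over $\mathcal Y$ therefore yields

$$f(x')+\Lambda\operatorname{viol}(x')\le f(x)-\tau^7/8.$$

Also, $\hat c(x')$ is within $C\tau^5$ of $\hat c(x)-tz$, so $\operatorname{viol}(x')\le C\tau^5$. Let $x''$ be a point of $\Omega$ nearest to $x'$. The error bound and $\Lambda=\kappa L$ give

$$f(x'')\le f(x)-\tau^7/8,\qquad\|x''-\hat x\|\le C\tau^5.\tag{11}$$

Now let $u$ be the result of the probe for $d$. By (2), (10), and A1, $\mathcal L(x)-\mathcal L(u)\le C$. Hence $\Phi(u)\le\Phi(x)$ implies $\|u-\hat x\|\le C\tau^{1/2}$. It follows that $u$ is $C\tau^{-1/2}$-stationary for $\mathcal L$, and that $\|u-x\|$ and $\|u-x''\|$ are at most $C\tau^{1/2}$. By Lemma 2.1, $\|y(u)\|\le C\tau^{-1/2}$.

Thus the Hessian of $\ell(\cdot,y(u))$ has norm at most $C\tau^{-1/2}\le1/\tau$ on $X$, and the function

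$$\Psi(v)=\ell(v,y(u))+\frac1{2\tau}\|v-\hat x\|^2$$

is convex there. Since $\nabla\Psi(u)=\nabla\Phi(u)$, the point $u$ is $\tau^8$-stationary for $\Psi$. Using (3), convexity, $x''\in\Omega$, (11), and (10), we conclude that

$$\mathcal L(u)\le\Psi(u)\le\Psi(x'')+\tau^8\|x''-u\|\le f(x'')+C\tau^8\le\mathcal L(x)-\tau^8.\qquad\square$$

The following convergence result needs neither A2 nor A3, and the starting point need not be feasible.

**Theorem 4.1** *Assume A1, and let $\{x^j\}$ be generated by Algorithm 2.1 with Algorithm 4.1 at Step 1. Every feasible limit point at which the error bound condition holds satisfies $\mathrm{SOC}_k$.*

*Proof* Consider a subsequence converging to such a point $x^*$. For $\kappa$ large enough, the error bound hypothesis of Lemma 4.2 holds at $x^j$ for all large $j$ in the subsequence. By Lemma 2.1, the corresponding $y^j$ are bounded.

If $\rho_j\to\infty$, it follows that $V^j\to0$ along the subsequence. If $\{\rho_j\}$ is bounded, Step 3 forces $V^j\to0$. In both cases,

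$$\mathcal L_j(x^j)-f(x^j)=\tfrac12(y^j+\bar y^j)^TV^j\to0.$$

Fix a dyadic $\tau\le\min\{\tau_0,\tau_{\max}\}$. For large $j$ in the subsequence, (10) holds at $x^j$ and $\varepsilon_j\le\tau$. No probe at $x^j$ was successful, so $x^j$ passes the test at scale $\tau$ by Lemma 4.2. Proposition 2.2 completes the proof. □

RCRCQ implies the error bound condition [21]. At a KKT point, it also implies that $d^T\nabla^2\ell(x^*,y)d$ is independent of the multiplier $y$ for each critical direction $d$ [4]. This gives a direct strengthening of WSOC.

**Corollary 4.1** *In the setting of Theorem 4.1, let $x^*$ be a feasible limit point at which RCRCQ holds, as it does under LICQ or for affine constraints. Then $x^*$ is a KKT point, and $d^T\nabla^2\ell(x^*,y)d\ge0$ for every Lagrange multiplier $y$ and every $d\in C_k(x^*)$.*

A statement about limit points places no restriction on the work spent in each iteration. The next theorem bounds that work.

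**Theorem 4.2** *Assume A1–A3, $x^0\in\Omega$, and $\varepsilon\le\tau_0$. Choose $\varepsilon_1=\varepsilon$, $\rho_1=\varepsilon^{-9}$, and $\tau_{\max}=\tau_0$, and solve the subproblems by projected gradients. Then $x^1$ is an $\varepsilon$-$\mathrm{SOC}_k$ point, with $\Lambda=\kappa L$. It is computed with*

$$2^{(k+r+1)\varepsilon^{-O(1)}}\ \text{evaluations}\qquad\text{and}\qquad2^{(k+r+1)\varepsilon^{-O(1)}}N^{O(1)}\ \text{operations}.$$

*If $r=0$, then $\varepsilon^{-O(1)}$ evaluations and $\varepsilon^{-O(k+1)}N^{O(1)}$ operations suffice. The constants in the exponents are absolute.*

*Proof* Let $x$ be any point produced at Step 1a, and write $y=y(x)$ and $\rho=\rho_1$. We have $\mathcal L(x)\le\mathcal L(x^0)\le L$. By (2) and (3), $\|y\|\le C\sqrt\rho$ and $\operatorname{viol}(x)\le C/\sqrt\rho$. Assumption A2 and Lemma 2.1 improve the first bound to $\|y\|\le C$.

Using (2) and (3) again, the quantities $\operatorname{viol}(x)$, $|y^Tc(x)|$, and $|\mathcal L(x)-f(x)|$ are at most $C/\rho\le\varepsilon^8$. Thus Definition 2.3(i) holds, and so does (10) for every $\tau\ge\varepsilon$. At termination, Lemma 4.2 gives Definition 2.3(ii).

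Step 1b is executed $O(L^2\varepsilon^{-8})$ times, each time with $O(\log(1/\varepsilon))$ scales. The lists are bounded by Lemma 4.1 and (7). By (9) and $L\le1/\varepsilon$, each probe and each execution of Step 1a takes $\varepsilon^{-O(1)}$ projected gradient steps. Multiplying these bounds gives the result. □

For fixed $L$, $\kappa$, and $\varepsilon$, the cost is polynomial in $N$ whenever $k+r=O(\log N)$.

## 5 Discussion and hard examples

We now show that neither parameter can be allowed to grow faster. We use the Gap Exponential Time Hypothesis [11,20], in the bounded-occurrence form obtained from the linear-size reduction of [25].

**Gap-ETH** There are constants $\delta\in(0,1)$, $\sigma>0$, and $b$ for which no algorithm solves the following problem in time $O(2^{\sigma M})$. Given a 3-CNF formula with $M$ clauses, in which each variable occurs at most $b$ times, distinguish the case in which it is satisfiable from the case in which every assignment violates at least $\delta M$ clauses.

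The hypothesis is usually stated for Turing machines. Our reductions produce rational data, and they apply equally to the operation count of Sect. 4 if the hypothesis is assumed for that model.

**Theorem 5.1** *Assume Gap-ETH. There are constants $L$, $\kappa$, and $\sigma'>0$ such that, for every $\tau_0\in(0,1)$ and $\Lambda>0$, there is $\varepsilon>0$ with the following property. On problems that satisfy A1–A3 and for which the origin is feasible, no algorithm computes $\varepsilon$-$\mathrm{SOC}_k$ points*

- *(a) in time $2^{\sigma'k}N^{O(1)}$, even if $r=1$ and a quadratic is minimized subject to nonnegativity constraints and one ball constraint;*
- *(b) in time $2^{\sigma'r}N^{O(1)}$, even if $k=0$ and all the data have degree at most two.*

*Moreover, polynomial time is impossible if $k=k(N)$ with $k(N)/\log N\to\infty$, or if $r=r(N)$ with $r(N)/\log N\to\infty$.*

Both examples start from one matrix. Combining the Motzkin–Straus theorem with homogeneity to prove that a search problem is hard is the approach of Ahmadi and Zhang [1]. Related constant-gap hardness for quadratic forms on nonnegative unit vectors appears in [8].

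**Lemma 5.1** *There is a constant $\gamma\in(0,1)$ such that, from a formula as in Gap-ETH, one can compute in polynomial time a rational symmetric matrix $H$ of order $\nu\le3M$, with $\|H\|\le1$, having the following properties. In the satisfiable case, $d^THd\le-\gamma$ for some $M$-sparse unit vector $d\ge0$. In the other case,*

$$x^THx\ge\gamma\|x\|^2-3\|x\|\|x_-\|\qquad\text{for all }x.\tag{12}$$

*Proof* We may take $\delta$ rational. Form a graph with one vertex for each occurrence of a literal. Join two occurrences if they are in the same clause or contradict each other. The degrees are at most $b+2$, and the stability number $\alpha$ is the largest number of simultaneously satisfiable clauses. With $W$ the adjacency matrix, define

$$H=\frac1{b+9}\Big(\mathcal I+W-\frac{\mathbf 1\mathbf 1^T}{(1-\delta/2)M}\Big),\qquad\gamma=\frac{\delta}{2(b+9)}.$$

Then $\|H\|\le1$. If $\alpha=M$, take for $d$ the normalized indicator vector of a maximum stable set.

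Suppose that $\alpha\le(1-\delta)M$. The Motzkin–Straus theorem [22] states that $(\mathbf 1^Tx)^2\le\alpha\,x^T(\mathcal I+W)x$ for $x\ge0$. It gives $x^THx\ge\gamma\|x\|^2$ for $x\ge0$. Applying this to $x_+$ and using $|x^THx-x_+^THx_+|\le2\|x\|\|x_-\|$ yields (12). □

*Proof of Theorem 5.1* Fix a dyadic $\tau\le\min\{\tau_0,\gamma/2\}$ and a rational $\varepsilon\in(0,\tau]$ such that $2L\sqrt{64\varepsilon/\gamma}\le\tau^6$. In Sects. 5.1 and 5.2 we construct problems of size polynomial in $M$ that satisfy A1–A3 with absolute constants $L$ and $\kappa$. The first has $(k,r)=(M,1)$, and the second has $(k,r)=(0,\nu+4)$. Each has a block of variables $\xi$ with two properties.

- **(N)** In the unsatisfiable case, every point satisfying Definition 2.3(i) has $\|\xi\|^2\le64\varepsilon/\gamma$.
- **(S)** In the satisfiable case, every point of $\Omega_L$ with $\|\xi\|^2\le64\varepsilon/\gamma$ fails the test at scale $\tau$.

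The value of $\|\xi\|^2$ at an $\varepsilon$-$\mathrm{SOC}_k$ point therefore distinguishes the two cases. This proves (a) and (b) with $\sigma'=\sigma/4$.

For the last assertion, fix a small $\beta>0$ and add unused variables until $N=\lceil2^{\beta M}\rceil$. For large $M$, we have $k(N)\ge M$ or $r(N)\ge3M+4$, respectively. A polynomial algorithm would distinguish the two cases in time $2^{O(\beta M)}$, which contradicts Gap-ETH for small $\beta$. It remains to give the two constructions.

### 5.1 Leaving many constraints

Take $\xi=x\in\mathbb R^\nu$ and consider

$$\text{Minimize } x^THx\ \text{ subject to } -x\le0,\quad\|x\|^2-1\le0,$$

with the ball at the lower level. Assumption A1 holds with an absolute constant, and A3 holds with $r=1$. The feasible point $x_+/\max\{1,\|x_+\|\}$ is within $2\operatorname{viol}(x)$ of $x$, so A2 holds. Note also that LICQ holds at every feasible point.

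To verify (N), use stationarity in the direction of the origin. It gives $2x^THx+y^Tc(x)\le\varepsilon$, and hence $x^THx\le\varepsilon$. Since $\|x_-\|\le\varepsilon$, inequality (12) yields $\gamma\|x\|^2\le4\varepsilon$.

To verify (S), observe that $I(x,\tau)$ contains all the bounds and does not contain the ball constraint. The vector $d$ of Lemma 5.1 satisfies $|\nabla f(x)^Td|\le2\|x\|\le\tau^6$. Taking $z=d$ on the bounds shows that $d$ is $(\tau,M)$-critical. For every $y$ supported in $I(x,\tau)$, its curvature is $2d^THd\le-2\gamma<-\tau$.

### 5.2 Dealing with many multipliers

Here the sign constraints are encoded in the curvature of nonlinear constraints. For $\xi=(x,x_0)\in\mathbb R^{\nu+1}$, let

$$q(\xi)=\big(-x_0x,\ \|x\|^2-x_0^2,\ x_0^2-\|x\|^2\big)\in\mathbb R^{\nu+2}.$$

One can construct in polynomial time a $\pm1$ matrix with $\nu+2$ columns and $\bar m=O(\nu^2)$ rows, $\bar m$ a power of four, such that the entries of a uniformly chosen row are unbiased and four-wise independent [2]. Let $E$ be this matrix divided by $\sqrt{\bar m}$. The product of a random row of the $\pm1$ matrix with a vector $s$ has second moment $\|s\|^2$ and fourth moment at most $3\|s\|^4$. By Hölder's inequality,

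$$\|Es\|=\|s\|,\qquad\|Es\|_1/\sqrt{\bar m}\ge\|s\|/2.\tag{13}$$

Consider the following problem in $(\xi,s,u)$:

$$\begin{aligned}\text{Minimize }\ &x^THx+14\,\mathbf 1^Tu/\sqrt{\bar m}\\ \text{subject to }\ &q(\xi)-s\le0,\quad Es-u\le0,\quad -Es-u\le0,\\ &\|\xi\|^2-1\le0,\quad\|(s,u)\|^2-1\le0.\end{aligned}$$

The two balls are at the lower level. Assumption A1 holds with an absolute constant, and A3 holds with $r=\nu+4$.

For A2, take a point of $X$ with violation $v$. Replace $s$ by $s'=\max\{s,q(\xi)\}$ and $u$ by $u'=\max\{u,|Es'|\}$. These changes have norms at most $v$ and $2v$. With $\alpha=1/(1+4v)$, the point $(\alpha\xi,\alpha^2s',\alpha^2u')$ is feasible and lies within $O(v)$ of the original point.

To verify (N), note that $\ell(\cdot,y)$, for $y\in Y_U$, is a quadratic form in $\xi$ plus a linear form in $(s,u)$. Its derivative along $(\xi/2,s,u)$ therefore equals its value. Stationarity in the direction of the point $(\xi/2,0,0)$ gives $\ell\le2\varepsilon$, so $f\le3\varepsilon$.

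Let $\vartheta=\|q(\xi)_+\|$. By (13) and $\operatorname{viol}\le\varepsilon$,

$$\mathbf 1^Tu/\sqrt{\bar m}\ge\|s\|/2-\varepsilon\ge\vartheta/2-2\varepsilon.$$

Since $q(\xi)$ and $x^THx$ are even in $\xi$, we may assume that $x_0\ge0$. Then

$$\|x\|\|x_-\|\le x_0\|x_-\|+\big|\|x\|^2-x_0^2\big|\le2\vartheta,\qquad\|\xi\|^2\le2\|x\|^2+\vartheta.$$

By (12), $x^THx\ge\gamma\|\xi\|^2/2-7\vartheta$. Hence $3\varepsilon\ge f\ge\gamma\|\xi\|^2/2-28\varepsilon$, which proves (N).

To verify (S), let $\xi^*=(d,1)/\sqrt2$, so that $q(\xi^*)\le0$, and consider the unit direction $d^*=(\xi^*,0,0)$. We have $\|A^Td^*\|\le2L\|\xi\|\le\tau^6$, so $d^*$ is $(\tau,0)$-critical. The ball constraint on $\xi$ is not in $I$. For every $y\in Y$ supported in $I$, the curvature along $d^*$ is therefore

$$d^THd+2y_q^Tq(\xi^*)\le-\gamma<-\tau,$$

where $y_q\ge0$ collects the multipliers of $q(\xi)-s\le0$. This proves (S) and completes the proof of Theorem 5.1. □

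The lower bounds use little of the particular stopping criterion. They apply to any criterion that implies Definition 2.3(i) and rejects the points described in (S), at which an almost critical direction has curvature at most $-\gamma$ for every admissible multiplier.

## 6 Conclusions

WSOC is not the strongest guarantee available at polynomial cost. An Augmented Lagrangian method with a convex lower-level set can test directions that leave active constraints, and can let the multiplier depend on the direction, under the error bound condition alone. With a feasible starting point, fixed constants in A1–A3, and fixed accuracy, the cost is polynomial as long as $k+r=O(\log N)$. Under Gap-ETH, the impossibility suggested in [9] holds once either parameter is superlogarithmic.

These are worst-case results, and no claim is made about the numerical efficiency of the search in Sect. 3. For $r\ge1$, our bound is exponential in a power of $1/\varepsilon$. It remains open whether $\varepsilon^{-O(k+r+1)}N^{O(1)}$ operations always suffice, as they do for $r=0$, and whether the results extend to nonconvex lower-level sets.

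## References

1. Ahmadi, A.A., Zhang, J.: On the complexity of finding a local minimizer of a quadratic function over a polytope. Math. Program. **195**, 783–792 (2022)
2. Alon, N., Babai, L., Itai, A.: A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms **7**, 567–583 (1986)
3. Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: On Augmented Lagrangian methods with general lower-level constraints. SIAM J. Optim. **18**, 1286–1309 (2008)
4. Andreani, R., Haeser, G., da Rosa, M., Silveira, T.P.: Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373
5. Andreani, R., Haeser, G., Prado, R.W., Secchin, L.D.: Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Preprint
6. Avdiukhin, D., Yaroslavtsev, G.: HOUDINI: escaping from moderately constrained saddles. arXiv:2205.13753
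7. Barvinok, A.I.: Feasibility testing for systems of real quadratic equations. Discrete Comput. Geom. **10**, 1–13 (1993)
8. Bassirian, R., Fefferman, B., Marwaha, K.: Quantum Merlin-Arthur and proofs without relative phase. arXiv:2306.13247
9. Birgin, E.G., Haeser, G., Ramos, A.: Augmented Lagrangians with constrained subproblems and convergence to second-order stationary points. Comput. Optim. Appl. **69**, 51–75 (2018)
10. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Optimality of orders one to three and beyond: characterization and evaluation complexity in constrained nonconvex optimization. arXiv:1705.07285
11. Dinur, I.: Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128 (2016)
12. Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica **19**, 175–220 (1999)
13. Gould, N.I.M., Toint, Ph.L.: A note on the convergence of barrier algorithms to second-order necessary points. Math. Program. **85**, 433–438 (1999)
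14. Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complex. **14**, 20–52 (2005)
15. Guo, L., Lin, G.-H., Ye, J.J.: Second-order optimality conditions for mathematical programs with equilibrium constraints. J. Optim. Theory Appl. **158**, 33–64 (2013)
16. Iakovidis, G., Pensia, A.: Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701
17. Jones, L.K.: A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. Ann. Stat. **20**, 608–613 (1992)
18. Kontogiannis, A., Panageas, I., Pollatos, V.: The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285
19. Li, H., Yamakawa, Y., Fukuda, E.H., Yamashita, N.: A strong second-order sequential optimality condition for nonlinear programming problems. arXiv:2503.01430
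20. Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. In: Proceedings of ICALP (2017)
21. Minchenko, L., Stakhovski, S.: On relaxed constant rank regularity condition in mathematical programming. Optimization **60**, 429–440 (2011)
22. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Can. J. Math. **17**, 533–540 (1965)
23. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**, 117–129 (1987)
24. Nouiehed, M., Lee, J.D., Razaviyayn, M.: Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024
25. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. **43**, 425–440 (1991)
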